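\documentclass[12pt]{amsart}
\usepackage{times,amssymb}
\usepackage{hyperref}

\parskip=\smallskipamount

\newtheorem*{Thm*}{Theorem}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Defn}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title[A Jensen inequality for random orderings]{Random orderings of two matrices \\ obey an operator Jensen inequality}
\author{Claude}
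\date{Autonomous unpublished manuscript}

\begin{abstract}
Averaging the traces of products of two Hermitian matrices $A$ and $B$ over all orderings leads to the BMV measure $\nu$, whose Laplace transform is $\tr e^{B+sA}$. We prove that $\int e^{-\phi}\,d\nu \geq \tr e^{B-\phi(A)}$ for every operator convex $\phi$. Conversely, a continuous $\phi$ is operator convex if all its positive multiples satisfy this inequality for all $A$ and $B$. For positive definite $B$, we prove a corresponding inequality for words of each fixed length. As an application, the BMV measures of every translation-invariant finite-range quantum spin system satisfy a large deviation principle, even in the presence of phase transitions. The proof combines a sum rule with a Crofton-type formula for operator convex functions.
\end{abstract}

\maketitle

\section{Introduction.}

The trace of a matrix product depends on the order of the factors. For Hermitian $A$ and $B$, the Golden--Thompson inequality
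\[
\tr e^A e^B \geq \tr e^{A+B}
\]
compares keeping the two matrices apart with mixing them perfectly. Anshelevich and Pritchett \cite{AP} looked at all the intermediate orderings at once. They multiplied $n$ copies of $e^{A/n}$ and $n$ copies of $e^{B/n}$ in a uniformly random order, and proved that the result concentrates at $e^{A+B}$ as $n \to \infty$. Here we ask which inequalities a random ordering satisfies exactly, before any limit is taken.

A single ordering need not satisfy any: a word in two positive definite matrices can have negative trace \cite{JH}. The average behaves much better.

\begin{Defn}
Let $\W_{n,m}$ be the set of words with $n$ letters $A$ and $m$ letters $B$. Reading each word as a matrix product, put
\[
p_{n,m}(A,B) = \binom{n+m}{n}^{-1} \sum_{w \in \W_{n,m}} \tr w .
\]
\end{Defn}

\begin{Thm*}[BMV measures]
Let $A$ and $B$ be Hermitian. On the smallest interval containing the spectrum of $A$, there is a positive measure $\nu = \nu_{A,B}$ such that
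\[
\int e^{sa} \,d\nu(a) = \tr e^{B + sA} \qquad (s \in \mathbb{C}).
\]
If $B$ is positive definite, then for each $m \geq 1$ there is a positive measure $\nu_m$ on this interval with $\int a^n \,d\nu_m(a) = p_{n,m}(A,B)$ for all $n \geq 0$.
\end{Thm*}

The first statement was conjectured by Bessis, Moussa, and Villani \cite{BMV} and proved by Stahl \cite{Stahl}. For its relation to words see \cite{LS,Hei}. We prove both statements in Section~\ref{Sec:Measures}.

What should we expect of these measures? Take $A$ diagonal, with entries $a_i$. For a continuous function $g$,
\[
\int g \,d\nu_m = \sum_{i_1, \ldots, i_m} B_{i_1 i_2} B_{i_2 i_3} \cdots B_{i_m i_1} \; \mathbb{E}\, g(\theta_1 a_{i_1} + \cdots + \theta_m a_{i_m}),
\]
where $\theta$ is uniform on the simplex. If $g = e^{-\phi}$ with $\phi$ convex, Jensen's inequality bounds the expectation below by $\prod_k g(a_{i_k})^{1/m}$. So if $B$ has non-negative entries, the sum is at least $\tr (g(A)^{1/m} B)^m$. In general the weights are complex numbers, and this argument is unavailable. Our main result says how much of its conclusion survives. Recall that a continuous function $\phi$ on an interval is \emph{operator convex} if $\phi(\frac{X+Y}{2}) \leq \frac{1}{2}(\phi(X) + \phi(Y))$ for Hermitian $X, Y$ of any size with spectra in that interval.

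\begin{Thm}
\label{Thm:Main}
Let $\phi$ be a continuous real function on an open interval $I$. The following are equivalent. In (b) and (c), $A$ ranges over Hermitian matrices of all sizes with spectrum in $I$.
\begin{enumerate}
\item[(a)] $\phi$ is operator convex.
\item[(b)] For all $A$, all positive definite $B$, all $t > 0$, and all $m \geq 1$,
\[
\int e^{-t \phi} \,d\nu_m \geq \tr \bigl( e^{-t\phi(A)/m} B \bigr)^m .
\]
\item[(c)] For all $A$, all Hermitian $B$, and all $t > 0$,
\[
\int e^{-t \phi} \,d\nu \geq \tr e^{B - t \phi(A)} .
\]
\end{enumerate}
\end{Thm}

Thus these inequalities hold for $a^2$, $-\log a$, $a \log a$, $1/a$, and $-\log \cos a$ on the appropriate intervals, and fail for some multiple of $a^4$.

Part (c) is a Gibbs variational principle for $\nu$: every density matrix gives a lower bound for the mass of $\nu$ near its expected value of $A$ (Proposition~\ref{Prop:Local}). We use it to prove that for a translation-invariant finite-range quantum spin system, in any dimension and at any temperature, the BMV measures satisfy a large deviation principle whose rate function is the Legendre transform of the pressure (Theorem~\ref{Thm:LDP}). The pressure need not be differentiable. Another consequence is that $\re \tr e^{B + iA} \geq \tr e^{B + \log \cos A}$ for Hermitian $A, B$ with $\norm{A} < \pi/2$.

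Several earlier results are close to ours. If $e^{-\phi}$ is the Laplace transform of a probability measure, so that $\phi$ is concave, Lieb's concavity theorem \cite{Lieb} gives (c) with $t=1$ and the inequality reversed; this is the basic step in Tropp's matrix concentration bounds \cite{Tropp}. Keeping only the atoms of $\nu_m$ gives the pinching bound of Dinh, Le, and Vuong \cite{DLV}, which is at most the right-hand side of (b). Finally, H\"agele conjectured that $p_{n,m}(A,B) \geq \tr e^{n \log A + m \log B}$ for positive matrices \cite{OQP}. In \cite{Hag} he proves a number of cases by comparing $p_{n,m}$ with $\tr (A^{n/m} B)^m$. That comparison is the instance $\phi = -\log$ of (b).

\section{Words and measures.}
\label{Sec:Measures}

We need an explicit formula for the average over orderings. The formula in this section is a version of Hein\"avaara's tracial joint spectral measure \cite{Hei}, and we make no claim of novelty for it. See also \cite{DLV} for planar measures attached to pinching, and \cite{PRT} for an approach through Herglotz functions. We include a short proof.

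Let $A, B$ be Hermitian $d \times d$ matrices. Their numerical range
\[
W = \{ (v^* A v, v^* B v) : \norm{v} = 1 \}
\]
is a compact subset of $\R^2$. Choose an orthonormal basis which diagonalizes $A$ and also the compression of $B$ to each eigenspace of $A$. Denote by $a_j$ and $b_j$ the diagonal entries of $A$ and $B$ in this basis, so that $(a_j, b_j) \in W$.

\begin{Defn}
For real $a, b$, with $a$ not an eigenvalue of $A$, let
\[
\omega(a,b) = \frac{1}{2\pi} \sum_{j=1}^d \abs{\im \lambda_j},
\]
where $\lambda_1, \ldots, \lambda_d$ are the eigenvalues of $(A-a)^{-1}(B-b)$.
\end{Defn}

If $(B-b)v = \lambda (A-a) v$ with $\lambda$ non-real, then $v^*(A-a)v = v^*(B-b)v = 0$. So $\omega$ vanishes outside $W$.

Write $\HH$ for the open upper half-plane. We will use the Herglotz representation in the following form. If $u$ is positive and harmonic on $\HH$ and $\eta\, u(i\eta) \to M < \infty$ as $\eta \to \infty$, then $u(z) = \int \frac{\im z}{\abs{x-z}^2} \,d\mu(x)$ for a positive measure $\mu$ of mass $M$. Its atoms are $\mu(\{x\}) = \lim_{\eta \downarrow 0} \eta\, u(x + i\eta)$. Its density is $u(x)/\pi$ on any interval to which $u$ extends continuously, and on the whole line if $u$ is bounded.

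\begin{Lemma}
\label{Lemma:Slice}
If $b$ is not an eigenvalue of $B$, then
\[
\int \omega(a,b) \,da = \tr (B-b)_+ - \sum_{j} (b_j - b)_+ .
\]
\end{Lemma}

\begin{proof}
We may assume that $b = 0$, so that $B$ is invertible. For $z \in \HH$, the matrix $(A-z)^{-1} B$ has no real eigenvalue. Indeed, if $Bv = \lambda (A-z) v$ with $\lambda$ real, then $\lambda \neq 0$, while $0 = \im v^* B v = -\lambda \im z \norm{v}^2$. Hence the sum of its eigenvalues in $\HH$, minus the sum of the remaining ones, is analytic in $z$. The imaginary part of this function,
\[
u(z) = \sum_j \abs{\im \lambda_j\bigl((A-z)^{-1} B\bigr)},
\]
is positive and harmonic. Away from the spectrum of $A$, it extends continuously to the real line, with the value $2\pi \omega(a,0)$ at $a$.

As $\eta \to \infty$, we have $\eta (A - i\eta)^{-1} B \to iB$, and so $\eta\, u(i\eta) \to \tr \abs{B}$. Let $x$ be an eigenvalue of $A$, with spectral projection $P$. As $\eta \downarrow 0$, we have $\eta (A - x - i\eta)^{-1} B \to iPB$, and so $\eta\, u(x+i\eta) \to \tr \abs{PBP}$. Therefore
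\[
2 \int \omega(a,0) \,da = \tr \abs{B} - \sum_j \abs{b_j}.
\]
Since $\abs{x} = 2x_+ - x$ and $\tr B = \sum_j b_j$, this is the desired identity.
\end{proof}

In particular, $\omega$ is integrable on $\R^2$.

\begin{Defn}
Let $f(a,b)$ be a continuous function whose derivative $\partial_b f$ is Lipschitz in $b$, uniformly on a rectangle containing $W$. Its \emph{symmetrized trace} is
\begin{equation}
\label{Eq:T}
\T_{A,B}[f] = \sum_{j=1}^d f(a_j, b_j) + \iint \partial_b^2 f(a,b) \, \omega(a,b) \,da \,db .
\end{equation}
We omit the subscripts when they are clear.
\end{Defn}

Note that $\T[f] \geq 0$ if $f$ is non-negative and convex in $b$. Note also that $\T_{A, c_0 + c_1 B}[f] = \T_{A,B}[f(a, c_0 + c_1 b)]$ for real $c_0$ and $c_1 > 0$.

\begin{Prop}
\label{Prop:Ridge}
Let $s \in \R$, and let $h$ be $C^2$ on an interval containing the spectrum of $B + sA$. Then
\[
\T_{A,B}[h(b + sa)] = \tr h(B + sA).
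\]
\end{Prop}

\begin{proof}
Replacing $B$ by $B + sA$ replaces $b_j$ by $b_j + s a_j$. It replaces $\omega(a,b)$ by $\omega(a, b - sa)$, because adding a real constant to a matrix does not change the imaginary parts of its eigenvalues. So it suffices to take $s = 0$. On a compact interval, $h(x)$ is an affine function plus $\int (x-b)_+ h''(b) \,db$. The identity is clear for affine functions, and follows from Lemma~\ref{Lemma:Slice} for the integral.
\end{proof}

Taking $h(x) = x^{n+m}$ and comparing coefficients of $s^n$ gives $\T[a^n b^m] = p_{n,m}(A,B)$. Taking $h(x) = e^x$ gives $\T[e^{sa} e^b] = \tr e^{B+sA}$. Thus the measures in the introduction are
\begin{equation}
\label{Eq:Measures}
\int g \,d\nu_m = \T[g(a) b^m], \qquad \int g \,d\nu = \T[g(a) e^b],
\end{equation}
and their positivity is visible from \eqref{Eq:T}.

The next identities are the ``sum rule'' which we will need.

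\begin{Lemma}
\label{Lemma:Sum}
Let $g$ be positive and continuous on an interval containing the spectrum of $A$, let $B$ be positive definite, and put $G = g(A)^{1/2} B g(A)^{1/2}$. If $\Phi(u)$ is a linear combination of $1$, $u$, and $\log u$, then
\[
\T[\Phi(g(a) b)] = \tr \Phi(G).
\]
\end{Lemma}

\begin{proof}
By \eqref{Eq:T}, $\T[1] = d$, $\T[g(a) b] = \sum_j g(a_j) b_j = \tr G$, and $\T[\log g(a)] = \log \det g(A)$. By Proposition~\ref{Prop:Ridge}, $\T[\log b] = \log \det B$.
\end{proof}

\section{Curves and lines.}

Proposition~\ref{Prop:Ridge} handles functions whose level sets are parallel lines. We are interested in functions whose level sets are the curves $b = r e^{\phi(a)}$. In this section we pass from lines to curves, in the manner of Crofton's formula. This is the only place where operator convexity is needed for the inequalities.

\begin{Defn}
Call a function \emph{elementary} on $I$ if it has the form
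\[
\phi(z) = \alpha + \beta z + \gamma z^2 + \sum_{k=1}^K \frac{\gamma_k}{x_k - z},
\]
where the coefficients are real, $\gamma > 0$, the $x_k$ are distinct points of $\R \setminus I$, and $\gamma_k/(x_k - a) > 0$ for $a \in I$.
\end{Defn}

An operator convex function on $(-1,1)$ is an affine function plus
\[
\int_{-1}^1 \frac{a^2}{1 - \lambda a} \,d\mu(\lambda)
\]
for a finite positive measure $\mu$; see \cite[Theorem V.4.6]{Bhatia}. Replace the integral by a Riemann sum and add $\eps a^2$. It follows that on a bounded open interval, every operator convex function is a locally uniform limit of elementary ones.

\begin{Thm}
\label{Thm:Crofton}
Let $\phi$ be elementary on $I$, and $g = e^{-\phi}$. There is a Borel function $y \geq 0$ on $\R^2$ such that for all $a \in I$ and $b > 0$,
\begin{equation}
\label{Eq:Crofton}
\int_{\R} y(s, b + sa) \,ds = \Bigl( \frac{1}{b} - g(a) \Bigr)_+ .
\end{equation}
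\end{Thm}

\begin{proof}
We look for non-real intersections of a line with the curve. Let $s \neq 0$ and $c$ be real, with $c - sa > 0$ for some $a \in I$. Consider the equation
\begin{equation}
\label{Eq:Root}
\phi(z) = \Log (c - sz), \qquad z \in \HH,
\end{equation}
with the principal branch of the logarithm. We will see that it has at most one root. If there is one, put
\[
y(s,c) = \frac{\im z}{\pi \abs{c - sz}^2}.
\]
In all other cases put $y(s,c) = 0$. By Hurwitz's theorem, a root persists and moves continuously under small changes of $(s,c)$. So $y$ will be Borel.

Fix $a \in I$ and $b > 0$, and let $\tau = \phi(a) - \log b$. We study \eqref{Eq:Root} with $c = b + sa$, now allowing $s \in \HH$ as well as real $s \neq 0$. For such $s$ and $z \in \HH$, the number $s(z-a)$ is never in $[0, \infty)$, and
\[
\phi(z) - \Log\bigl(b - s(z-a)\bigr) = \tau + (z-a) M_s(z),
\]
where
\[
M_s(z) = \beta + \gamma (z+a) + \sum_k \frac{\gamma_k}{(x_k - a)(x_k - z)} + \int_0^1 \frac{d\theta}{b/s - \theta (z-a)} .
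\]
The denominator in the integral lies in the closed lower half-plane. So every non-constant term of $M_s$ has non-negative imaginary part. At a root, $M_s(z) = -\tau/(z-a)$, and comparing imaginary parts gives
\begin{equation}
\label{Eq:Apriori}
\tau \geq \abs{z-a}^2 \Bigl( \gamma + \sum_k \frac{\gamma_k}{x_k - a} \cdot \frac{1}{\abs{x_k - z}^2} \Bigr).
\end{equation}
If $\tau \leq 0$ there are no roots, and both sides of \eqref{Eq:Crofton} vanish. Assume from now on that $\tau > 0$. Then \eqref{Eq:Apriori} confines all roots to a compact subset of $\mathbb{C}$ which is independent of $s$ and contains no pole of $\phi$.

Let $s \in \HH$. The roots are the fixed points of the analytic map
\[
T : \HH \to \HH, \qquad T(z) = a - \frac{\tau}{M_s(z)} .
\]
The integral in $M_s$ is bounded on $\overline{\HH}$, and its imaginary part is strictly positive there. So $M_s$ extends to a continuous map from $\overline{\HH} \cup \{\infty\}$ to $\HH \cup \{\infty\}$, which is finite at $a$. Thus $T$ maps the compact set $\overline{\HH} \cup \{\infty\}$ continuously into $\HH \cup \{a\}$, and $T(a) \in \HH$. It follows that $T \circ T$ maps $\HH$ into a compact subset of $\HH$. By the Schwarz--Pick lemma, $T \circ T$ has exactly one fixed point $z(s)$ in $\HH$, and it is attracting. Then $z(s)$ is also the only fixed point of $T$, and $\abs{T'(z(s))} < 1$. By the implicit function theorem, $z(s)$ is analytic in $s \in \HH$.

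Now let
\[
\zeta(s) = b - s\,(z(s) - a) = e^{\phi(z(s))}.
\]
By \eqref{Eq:Apriori}, the functions $z$, $\zeta$, and $1/\zeta$ are bounded. Consider
\[
\Psi(s) = \frac{1}{s} \Bigl( \frac{1}{\zeta(s)} - \frac{1}{b} \Bigr) = \frac{z(s) - a}{b\, \zeta(s)} = \frac{1}{b} \Bigl( \frac{b}{z(s) - a} - s \Bigr)^{-1} .
\]
The second expression shows that $\Psi$ is bounded, and the third that it maps $\HH$ into $\HH$. As $s \to \infty$, we have $z(s) - a = (b - \zeta(s))/s \to 0$, and so $\zeta(s) \to 1/g(a)$. By the first expression,
\[
\lim_{\eta \to \infty} \eta \im \Psi(i\eta) = \frac{1}{b} - g(a).
\]

It remains to find the boundary values of $\im \Psi$. Let $s \to s_0 \in \R \setminus \{0\}$. If \eqref{Eq:Root} has a root $z_0$ for the parameter $s_0$, then $z(s) \to z_0$ by Hurwitz's theorem. In particular this root is unique, as promised. Writing $\zeta_0 = b - s_0(z_0 - a)$, we get
\[
\im \Psi(s) \to \frac{1}{s_0} \im \frac{1}{\zeta_0} = \frac{\im z_0}{\abs{\zeta_0}^2} .
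\]
If there is no root, then all limit points of $z(s)$ are real, and $\im \Psi(s) \to 0$. In both cases the boundary value is $\pi y(s_0, b + s_0 a)$. The Herglotz representation of $\im \Psi$ now gives \eqref{Eq:Crofton}.
\end{proof}

The use of a fixed point on a half-plane is modeled on the treatment of subordination in free probability \cite{BB}.

\begin{Example}
The function $-\log a$ is not elementary, but the same recipe can be carried out by hand. Here $g(a) = a$, equation \eqref{Eq:Root} reads $z(c - sz) = 1$, and
\[
y(s,c) = \frac{\sqrt{(4s - c^2)_+}}{2\pi s^2}.
\]
Formula \eqref{Eq:Crofton} becomes a familiar Marchenko--Pastur integral.
\end{Example}

Define the non-negative convex function $q(u) = u - 1 - \log u$, and split it at its minimum:
\[
q^-(u) = q(\min(u,1)), \qquad q^+(u) = q(\max(u,1)), \qquad q = q^- + q^+ .
\]

\begin{Prop}
\label{Prop:Monotone}
Let $\phi$ be operator convex on $I$, let $g = e^{-\phi}$, and let $A$ have spectrum in $I$. If $0 < B' \leq B$, then
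\[
\T_{A,B}[q^-(g(a) b)] \leq \T_{A,B'}[q^-(g(a) b)].
\]
\end{Prop}

\begin{proof}
Write $f(a,b) = q^-(g(a) b)$. Then
\[
-\partial_b f = \Bigl( \frac{1}{b} - g(a) \Bigr)_+, \qquad \partial_b^2 f = b^{-2}\, \mathbf{1}_{\{g(a) b < 1\}} .
\]
The curve $g(a) b = 1$ has measure zero. So by dominated convergence, $\T[f]$ is continuous under locally uniform convergence of $g$. After shrinking $I$, we may therefore assume that $\phi$ is elementary.

Put $h_s(c) = \int_c^\infty y(s, c') \,dc'$, a non-increasing function of $c$. Integrating \eqref{Eq:Crofton} in $b$ gives
\[
f(a,b) = \int_{\R} h_s(b + sa) \,ds .
\]
Let $\alpha_0, \alpha_1$ be the extreme eigenvalues of $A$, let $\beta_0$ be the least eigenvalue of $B'$, and let $c_s = \beta_0 + \min(s\alpha_0, s\alpha_1)$. The spectra of $B + sA$ and $B' + sA$ lie in $[c_s, \infty)$, and
\[
\int_{\R} h_s(c_s) \,ds \leq f(\alpha_0, \beta_0) + f(\alpha_1, \beta_0) < \infty .
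\]

Take a smooth probability density $\kappa$ supported in $[0,\eps]$, and set
\[
f_\eps(a,b) = \int f(a, b+v) \kappa(v) \,dv, \qquad h_{s,\eps}(c) = \int h_s(c+v) \kappa(v) \,dv .
\]
For almost every $s$, the function $h_{s,\eps}$ is smooth and non-increasing on $[c_s, \infty)$. Together with its first two derivatives, it is bounded there by a constant (depending on $\kappa$) times $h_s(c_s)$. So we may exchange $\T$ with the integral over $s$, and Proposition~\ref{Prop:Ridge} gives
\[
\T_{A,B}[f_\eps] = \int_{\R} \tr h_{s,\eps}(B + sA) \,ds \leq \int_{\R} \tr h_{s,\eps}(B' + sA) \,ds = \T_{A,B'}[f_\eps].
\]
The inequality holds because each eigenvalue of $B + sA$ is at least the corresponding eigenvalue of $B' + sA$. As $\eps \to 0$, we have $f_\eps \to f$ pointwise, and $\partial_b^2 f_\eps \to \partial_b^2 f$ boundedly almost everywhere on $\{b \geq \beta_0\}$. The result follows.
\end{proof}

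\section{The main result.}

We now have three ingredients: an exact sum rule, the positivity of $\omega$, and monotonicity in $B$. We combine them in the same way as the corresponding ingredients are combined in the proof of the sharp Lieb--Thirring inequality with exponent $3/2$; see \cite{LW}. The outcome is somewhat more than Theorem~\ref{Thm:Main} requires.

\begin{Thm}
\label{Thm:General}
Let $\phi$ be operator convex on $I$, and $g = e^{-\phi}$. Let $A$ be Hermitian with spectrum in $I$, let $B$ be positive definite, and put $G = g(A)^{1/2} B g(A)^{1/2}$. If $\Phi \in C^3(0,\infty)$ and $u^2 \Phi''(u)$ is non-decreasing, then
\[
\T_{A,B}[\Phi(g(a) b)] \geq \tr \Phi(G).
\]
\end{Thm}

\begin{proof}
Cut $G$ off at the level $1$, and define $B'$ accordingly:
\[
G' = \min(G, 1), \qquad B' = g(A)^{-1/2} G' g(A)^{-1/2} .
\]
Then $0 < B' \leq B$. We claim that
\[
\T_{A,B}[q^-(g(a)b)] \leq \T_{A,B'}[q^-(g(a)b)] \leq \T_{A,B'}[q(g(a)b)] = \tr q(G') = \tr q^-(G).
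\]
The first step is Proposition~\ref{Prop:Monotone}. The second holds because $q^+(g(a) b)$ is non-negative and convex in $b$. The third is Lemma~\ref{Lemma:Sum}. Subtracting from the identity $\T_{A,B}[q(g(a)b)] = \tr q(G)$, we obtain the opposite inequality for $q^+$. Since $\phi + \log r$ is also operator convex,
\begin{equation}
\label{Eq:Extreme}
\T_{A,B}[q^+(g(a) b / r)] \geq \tr q^+(G/r) \qquad \text{for all } r > 0.
\end{equation}

Choose $0 < u_0 < u_1$ so that $(u_0,u_1)$ contains the spectrum of $G$ and the values of $g(a) b$ on a rectangle containing $W$. Note that $u^2 \frac{d^2}{du^2} q^+(u/r) = \mathbf{1}_{\{u > r\}}$. So on $[u_0, u_1]$, the function
\[
\Phi_0(u) = \Phi(u) - \int_{u_0}^{u_1} q^+(u/r) \, \bigl(r^2 \Phi''(r)\bigr)' \,dr
\]
has $u^2 \Phi_0''(u)$ constant, and is therefore a linear combination of $1$, $u$, and $\log u$. Apply Lemma~\ref{Lemma:Sum} to $\Phi_0$, and \eqref{Eq:Extreme} under the integral sign.
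\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
(a) $\Rightarrow$ (b). Apply Theorem~\ref{Thm:General} to the function $t\phi/m$, with $\Phi(u) = u^m$, and use \eqref{Eq:Measures}.

(b) $\Rightarrow$ (c). For large $m$, the matrix $1 + B/m$ is positive definite, and (b) gives
\[
\T_{A,B}\bigl[ e^{-t\phi(a)} (1 + b/m)^m \bigr] \geq \tr \bigl( e^{-t\phi(A)/m} (1 + B/m) \bigr)^m .
\]
As $m \to \infty$, the left-hand side tends to $\int e^{-t\phi} \,d\nu$ by \eqref{Eq:T}. The right-hand side is the trace of $\bigl(1 + (B - t\phi(A))/m + O(m^{-2})\bigr)^m$, and tends to $\tr e^{B - t\phi(A)}$.

(c) $\Rightarrow$ (a). We use the compression idea of Davis \cite{Davis}. Let $X, Y$ be Hermitian $d \times d$ matrices with spectra in $I$, let $Z = \frac{1}{2}(X+Y)$, and put
\[
A = \frac{1}{2} \begin{pmatrix} X+Y & X-Y \\ X-Y & X+Y \end{pmatrix}, \qquad B_\Lambda = \begin{pmatrix} t\phi(Z) & 0 \\ 0 & -\Lambda \end{pmatrix}.
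\]
The matrix $A$ is unitarily equivalent to $X \oplus Y$, and the upper left block of $\phi(A)$ is $\frac{1}{2}(\phi(X) + \phi(Y))$. Let $H$ be any Hermitian matrix, with upper left block $H_0$. As $\Lambda \to \infty$, half of the eigenvalues of $B_\Lambda + H$ tend to $-\infty$, and the others tend to those of $t\phi(Z) + H_0$.

Taking $H = sA$ shows that the Laplace transforms of the measures $\nu_{A, B_\Lambda}$ converge to $\tr e^{t\phi(Z) + sZ}$. These measures are positive and live on a fixed compact subinterval of $I$. So they converge weakly to $\sum_j e^{t\phi(z_j)} \delta_{z_j}$, where the $z_j$ are the eigenvalues of $Z$. Taking also $H = -t\phi(A)$, we find that in the limit (c) becomes
\[
d \geq \tr \exp \Bigl( t \bigl( \phi(Z) - \tfrac{1}{2}\phi(X) - \tfrac{1}{2}\phi(Y) \bigr) \Bigr).
\]
Since $t > 0$ is arbitrary, the matrix in the exponent has no positive eigenvalue.
\end{proof}

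\begin{Remark}
For $\Phi(u) = u^m$ with real $m$, the derivative of $u^2 \Phi''(u)$ has the sign of $m^2(m-1)$. So Theorem~\ref{Thm:General} gives $\T[(g(a) b)^m] \geq \tr G^m$ for every real $m \geq 1$, and the reverse inequality for every real $m \leq 1$.
\end{Remark}

\section{Products of exponentials.}

Return to the products of \cite{AP}. For $w \in \W_{n,n}$ with letters $w[1], \ldots, w[2n]$, write $F(w) = e^{w[1]/n} \cdots e^{w[2n]/n}$. For Hermitian matrices, the mean trace approaches its limit from above.

\begin{Cor}
\label{Cor:Mean}
For positive definite $X, Y$ and all $n, m \geq 1$,
\[
p_{n,m}(X,Y) \geq \tr (X^{n/m} Y)^m \geq \tr e^{n \log X + m \log Y}.
\]
In particular, for Hermitian $A, B$ and every $n$,
\[
\binom{2n}{n}^{-1} \sum_{w \in \W_{n,n}} \tr F(w) \geq \tr \bigl( e^{A/n} e^{B/n} \bigr)^n \geq \tr e^{A+B}.
\]
\end{Cor}

\begin{proof}
The first inequality is Theorem~\ref{Thm:Main}(b) with $\phi = -\log$ and $t = n$. The second is the standard refinement $\tr (e^{H/m} e^{K/m})^m \geq \tr e^{H+K}$ of the Golden--Thompson inequality \cite{Araki}. For the last statement take $X = e^{A/n}$ and $Y = e^{B/n}$.
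\end{proof}

\begin{Remark}
Unlike the concentration theorem of \cite{AP}, this does not extend to three matrices. The projections onto three lines in the plane at angles of $120^\circ$ have a product of trace $-1/8$ in every order. The trace stays negative for nearby positive definite matrices.
\end{Remark}

Other choices of $\phi$ give lower bounds for exponentials of non-Hermitian matrices.

\begin{Cor}
Let $A, B$ be Hermitian, and let $\xi$ be a standard normal random variable. Then
\[
\mathbb{E} \tr e^{B + i \xi A} \geq \tr e^{B - A^2/2}.
\]
If the operator norm of $A$ is less than $\pi/2$, then
\[
\re \tr e^{B + iA} \geq \tr e^{B + \log \cos A}.
\]
\end{Cor}

\begin{proof}
The left-hand sides are $\int e^{-a^2/2} \,d\nu$ and $\int \cos a \,d\nu$. The function $a^2$ is operator convex. So is $-\log \cos a$ on $(-\pi/2, \pi/2)$: by the product formula for the cosine, it is a limit of sums of functions $-\log(1 \pm a/x)$ with $x \geq \pi/2$. Apply Theorem~\ref{Thm:Main}(c).
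\end{proof}

\section{Large deviations.}

The Laplace transform of $\nu$ gives upper bounds for the mass of an interval, by Chebyshev's inequality. Theorem~\ref{Thm:Main} supplies lower bounds, with constants independent of the dimension. For a density matrix $\rho$, write $S(\rho) = -\tr \rho \log \rho$.

\begin{Prop}
\label{Prop:Local}
Let $A, B$ be Hermitian and let $\rho$ be a density matrix. Put
\[
x = \tr \rho A, \qquad \sigma^2 = \tr \rho (A-x)^2, \qquad D = \log \tr e^B - S(\rho) - \tr \rho B,
\]
so that $D \geq 0$ is the entropy of $\rho$ relative to $e^B / \tr e^B$. Then for every $R > \sigma$,
\[
\frac{\nu([x-R, x+R])}{\tr e^B} \geq \frac{1}{2} \exp \Bigl( - \frac{D R^2 + \sigma^2}{R^2 - \sigma^2} \Bigr).
\]
\end{Prop}

\begin{proof}
Let $\bar\nu = \nu / \tr e^B$, a probability measure. Combine Theorem~\ref{Thm:Main}(c) for $\phi(a) = (a-x)^2$ with the Gibbs inequality $\log \tr e^H \geq S(\rho) + \tr \rho H$. For every $t > 0$ this gives
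\[
\bar\nu([x-R, x+R]) + e^{-tR^2} \geq \int e^{-t(a-x)^2} \,d\bar\nu(a) \geq e^{-D - t\sigma^2}.
\]
Take $t = (D+1)/(R^2 - \sigma^2)$. Then $e^{-tR^2} = e^{-1} e^{-D - t\sigma^2}$, and $1 - e^{-1} > \frac{1}{2}$.
\end{proof}

Now place a copy of a fixed finite-dimensional Hilbert space at each site of $\mathbb{Z}^N$, and fix two Hermitian observables, each acting on finitely many sites. Let $A_L$ be the sum of those translates of the first observable which are supported in the cube $\{1, \ldots, L\}^N$. Define $B_L$ in the same way from the second. One thinks of $-B_L$ as the Hamiltonian divided by the temperature, and of $A_L$ as, say, the total magnetization. Put
\[
V = L^N, \qquad P_L(s) = \frac{1}{V} \log \tr e^{B_L + s A_L}.
\]

For $\ell \leq L$, pack the cube with $\lfloor L/\ell \rfloor^N$ disjoint cubes of side $\ell$. This leaves $O(V\ell/L)$ sites uncovered. The terms of $A_L$ and $B_L$ not supported in a single small cube have total norm at most $CV(1/\ell + \ell/L)$. As usual, it follows that the \emph{pressure} $P(s) = \lim_L P_L(s)$ exists, and that, after increasing the constant $C$,
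\begin{equation}
\label{Eq:Pressure}
\abs{P(s) - P_\ell(s)} \leq C (1 + \abs{s})/\ell .
\end{equation}

\begin{Thm}
\label{Thm:LDP}
Let $\mu_L$ be the distribution of $a/V$ under the probability measure $\nu_{A_L, B_L} / \tr e^{B_L}$, and let
\[
J(x) = \sup_{s \in \R} \bigl( sx - P(s) + P(0) \bigr).
\]
Then for every closed set $K \subset \R$ and every open set $U \subset \R$,
\[
\limsup_{L \to \infty} \frac{1}{V} \log \mu_L(K) \leq - \inf_K J, \qquad \liminf_{L \to \infty} \frac{1}{V} \log \mu_L(U) \geq - \inf_U J .
\]
\end{Thm}

\begin{proof}
The measures $\mu_L$ live on a fixed compact interval, and $\int e^{Vsx} \,d\mu_L(x) = e^{V(P_L(s) - P_L(0))}$. So the upper bound follows from Chebyshev's inequality; see \cite[Theorem 2.3.6(a)]{DZ}.

For the lower bound, fix $x$ with $J(x) < \infty$ and fix $\delta > 0$. Choose $\ell$ with $C/\ell \leq \delta/2$. By \eqref{Eq:Pressure},
\begin{equation}
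\label{Eq:Legendre}
sx - P_\ell(s) \leq J(x) - P(0) + \frac{\delta}{2} (1 + \abs{s}).
\end{equation}
So the smooth function $sx - P_\ell(s) - \delta \sqrt{1+s^2}$ attains its maximum at some $s$, which we fix. Then
\[
x' = P_\ell'(s) = x - \frac{\delta s}{\sqrt{1+s^2}}
\]
lies within $\delta$ of $x$. Since $s^2/\sqrt{1+s^2} \geq \abs{s} - 1$, inequality \eqref{Eq:Legendre} gives
\[
s x' - P_\ell(s) \leq J(x) - P(0) + 2\delta .
\]
Let $\rho_\ell$ be the density matrix proportional to $e^{B_\ell + s A_\ell}$. It satisfies
\[
\tr \rho_\ell A_\ell = \ell^N x', \qquad S(\rho_\ell) + \tr \rho_\ell B_\ell = \ell^N \bigl( P_\ell(s) - s x' \bigr).
\]

Let $\rho$ be the tensor product of copies of $\rho_\ell$ on the small cubes and of maximally mixed states on the uncovered sites. For large $L$, in the notation of Proposition~\ref{Prop:Local},
\[
\abs{\frac{1}{V} \tr \rho A_L - x} \leq 2\delta, \qquad \frac{D}{V} \leq J(x) + 3\delta .
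\]
In the state $\rho$, each term of $A_L$ is uncorrelated with all but a bounded number of the others, so $\sigma^2 = O(V)$. Proposition~\ref{Prop:Local} with $R = \delta V$ now yields
\[
\liminf_{L \to \infty} \frac{1}{V} \log \mu_L([x - 3\delta, x + 3\delta]) \geq - J(x) - 3\delta .
\]
Letting $\delta \to 0$ and optimizing over $x \in U$ completes the proof.
\end{proof}

\begin{Remark}
If $P$ is differentiable, Theorem~\ref{Thm:LDP} already follows from Stahl's theorem and the G\"artner--Ellis theorem. At a first-order phase transition, $P$ has a corner and $J$ is affine on an interval. The asymptotics of the Laplace transform then give no lower bound inside that interval. For classical systems one deletes the interactions between the small cubes, which changes the measure by a controlled factor. That step is not available for BMV measures: by \eqref{Eq:T}, an arbitrarily small change in $B$ can turn a purely atomic $\nu$ into one with an absolutely continuous part. Theorem~\ref{Thm:Main} takes its place.

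The function $J$ also governs the free energy of mean-field perturbations, through a non-commutative version of Varadhan's lemma \cite{HMOP,DMNR}. Theorem~\ref{Thm:LDP} shows that for the systems considered here it is always the rate function of the BMV measures as well.
\end{Remark}

\end{document}
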